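# Size and growth of matrix exponential formulas for the LQG cost function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of the finite-time LQG cost of an $n$-state system can be read off from a $5n\times5n$ matrix exponential, for every system matrix $A$. That exponential blows up over long horizons. We show how far both features can be improved. Consider formulas for the $m$-th cumulant that are rational in the data and in finitely many exponentials of matrices rational in the data. If such a formula holds for all undiscounted systems, then one exponential has order at least $2mn+1$. Order $(2m+1)n$ suffices, so the variance needs exactly five $n\times n$ blocks. Call a formula standard if its matrices are affine in $A$, with spectra determined by that of $A$. For standard formulas and $n\ge4m+3$, order $(2m+1)n$ is optimal. For $n\ge7$, every division-free standard variance formula of order below $n(n-1)/2$ contains an exponential that grows exponentially for some stable system. Dropping affine dependence removes this obstruction. We construct division-free formulas of order $7n$ (undiscounted) and $12n$ (fixed discount exponent) whose exponentials grow at most polynomially whenever the discounted system is stable.

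## 1 Introduction

The cost of a Linear-Quadratic-Gaussian (LQG) system is a random variable, and risk analysis needs more than its mean. Bijl, van Wingerden, Schön and Verhaegen [1] gave two ways to compute its variance. The first uses Lyapunov equations and fails when these are singular. The second [1, Theorem 7] holds for every system matrix. It requires the exponential of a $5n\times5n$ matrix, and the authors report that it loses accuracy quickly as the horizon grows.

We ask whether the size and the long-horizon behavior of the second method can be improved. Our main contribution is a lower bound: in a rational formula valid for all systems, no number of $4n\times4n$ exponentials can replace the five-block one. We also show that exponential growth is forced in a class of division-free formulas that contains the one in [1], unless the size is quadratic in $n$. Outside that class, we avoid the growth at linear size.

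Block matrix exponentials of this kind go back to Van Loan [2] and were extended to multiple integrals in [3]. Smaller exponentials for the first two moments of the state are sought in [4], and the loss of accuracy over long intervals is studied in [5]. Cost cumulants can be generated by differential equations [6], and their generating function by a Riccati equation [7]. A discrete-time variance formula appeared recently in [8]. All these works give constructions. We know of no earlier lower bound on the size of the exponential.

We borrow three ideas. Derivations on rings of exponentials are a classical tool in functional transcendence [9]. The Hessian rank argument in Appendix B is that of Mignon and Ressayre [10]. The root location argument in Appendix C follows the Hermite–Biehler theorem and de Bruijn's work on zeros in strips [11].

Section 2 defines the formulas under study. Section 3 treats their size and Section 4 their growth, with supporting results in the appendices. Section 5 gives two examples and Section 6 concludes.

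## 2 Problem formulation

We study the system and cost
$$
dx=Ax\,dt+dw,\qquad J_T=\int_0^Te^{2\alpha t}x^\top Qx\,dt. \tag{1}
$$
Here $A$ is any real $n\times n$ matrix, $Q\succeq0$, and $w$ is a Brownian motion with intensity $V\succeq0$. The initial state is Gaussian, possibly degenerate, and independent of $w$. It has mean $\mu_0$ and second moment $\Sigma_0$. A closed LQG loop can be written in this form [1, Section 4].

We call $\theta=(A,Q,V,\mu_0,\Sigma_0,\alpha,T)$ the *data*, and write $\kappa_m$ for the $m$-th cumulant of $J_T$. Thus $\kappa_1=\mathbb E[J_T]$ and $\kappa_2=\mathbb V[J_T]$.

An *exponential formula* for $\kappa_m$, in a given dimension $n$, is an identity
$$
\kappa_m=\Phi\big(\theta,e^{M_1(\theta)},\dots,e^{M_\ell(\theta)}\big), \tag{2}
$$
in which $\Phi$ and the entries of the $M_i$ are quotients of polynomials with complex coefficients. It must hold for all data, with no denominator vanishing. Its *size* is the order of the largest $M_i$. There is no limit on $\ell$ or on the degrees. A formula *for a fixed $\alpha$* only needs to hold at that value of $\alpha$.

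Two subclasses will be used. In both, $M_i=C_iT$ with $C_i$ independent of $T$.

- A formula is *division-free* if $\Phi$ and the $C_i$ are polynomial.
- A formula is *standard* if, with the other data fixed, each $C_i$ is affine in $A$ and its characteristic polynomial depends only on the eigenvalues of $A$.

The second condition covers every block triangular matrix, affine in $A$, whose diagonal blocks are shifted multiples or Kronecker sums of $A$ and $A^\top$. Theorem 7 of [1] is a division-free standard formula of size $5n$. The Lyapunov expressions of [1] are not exponential formulas, because their denominators can vanish.

## 3 The size of the exponential

Table 1 lists the results of this section and the next.

*Table 1. The results and their requirements.*

| Theorem | Result | Requirements |
|---|---|---|
| 1 | Size $(2m+1)n$ suffices | None |
| 3 | Size at least $2mn+1$ | Formula holds at $\alpha=0$ |
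| 4 | Size at least $(2m+1)n$ | Standard, holds at $\alpha=0$, $n\ge4m+3$ |
| 5 | Exponential growth below size $\binom n2$ | Standard, division-free, $m\le2$, $\alpha\le0$, $n\ge7$ |
| 6 | Polynomial growth at size $7n$ or $12n$ | $m\le2$, fixed $\alpha\le0$, $A+\alpha I$ stable |

### 3.1 Notation and terminology

We write $A_\alpha=A+\alpha I$ and $\chi(s)=\det(sI-A)$. A matrix is *stable* if all its eigenvalues have negative real part.

The lower bounds use data that depend polynomially on a parameter $\varepsilon\downarrow0$. The eigenvalues of the $M_i$ are then algebraic functions of $\varepsilon$, given by Puiseux series. An eigenvalue at $\varepsilon=0$ *splits* if it is the limit of two different eigenvalue branches.

Fix a $\mathbb Q$-linear map $\psi:\mathbb C\to\mathbb C$. For a bounded algebraic function $\nu(\varepsilon)$, let $\delta(\nu)$ be $\psi$ applied to the coefficient of $\varepsilon^1$ in $\nu$. On finite sums with algebraic coefficients $a_k(\varepsilon)$, define
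$$
\partial\sum_ka_ke^{\nu_k}=\sum_k\delta(\nu_k)\,a_ke^{\nu_k}. \tag{3}
$$
This is a well-defined derivation (Theorem 7). It measures the effect of perturbing the exponentials while holding the data fixed.

### 3.2 A formula with $2m+1$ blocks

We begin with the upper bound, which combines known techniques [2, 3, 7]. Let $C$ be the block bidiagonal matrix with $2m+1$ block rows given by
$$
\begin{aligned}
C_{2j+1,2j+1}&=-A^\top+(2j-1)\alpha I &&(0\le j\le m),\\
C_{2j,2j}&=A+(2j-1)\alpha I,\quad C_{2j-1,2j}=Q,\quad C_{2j,2j+1}=V &&(1\le j\le m).
\end{aligned}
$$
Denote the blocks of $e^{CT}$ by $C^e_{ij}$. For $m=2$, $C$ is the matrix of [1] plus $\alpha I$.

**Theorem 1.** *Put $S=\Sigma_0-\mu_0\mu_0^\top$ and*
$$
U=I+\sum_{j=1}^mz^j(C^e_{22})^\top C^e_{1,2j+1},\qquad W=\sum_{j=1}^mz^j(C^e_{22})^\top C^e_{1,2j}.
$$
*Then, for all data,*
$$
\sum_{j=1}^m\frac{\kappa_j}{j!}\Big(-\frac z2\Big)^j=-\tfrac12\operatorname{tr}\log(U+WS)-\tfrac12\mu_0^\top(U+WS)^{-1}W\mu_0+O(z^{m+1}). \tag{4}
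$$
*In particular, $\kappa_m$ has a division-free standard formula of size $(2m+1)n$.*

**Proof.** For small $z\ge0$, let $P(t)\succeq0$ solve
$$
-\dot P=A^\top P+PA-PVP+ze^{2\alpha t}Q,\qquad P(T)=0.
$$
By Itô's formula, the exponential of $-\frac12\big(zJ_t+x^\top Px+\int_t^T\operatorname{tr}VP\big)$ is a bounded martingale. Hence
$$
\mathbb E\big[e^{-zJ_T/2}\mid x(0)\big]=\exp\Big(-\tfrac12x(0)^\top P(0)x(0)-\tfrac12\int_0^T\operatorname{tr}VP\,dt\Big).
$$
Let $\Psi$ solve
$$
\dot\Psi=-\Psi\begin{bmatrix}-A^\top&ze^{2\alpha t}Q\\V&A\end{bmatrix},\qquad\Psi(T)=I.
$$
Differentiation shows that $P=\Psi_{11}^{-1}\Psi_{12}$ and $\frac d{dt}\log\det\Psi_{11}=\operatorname{tr}A-\operatorname{tr}VP$. Averaging over $x(0)$ shows that $\log\mathbb E[e^{-zJ_T/2}]$ is given by the right side of (4), with $e^{A^\top T}\Psi_{11}(0)$ and $e^{A^\top T}\Psi_{12}(0)$ in place of $U$ and $W$.

Expand $\Psi(0)$ into iterated integrals in the off-diagonal blocks. Each factor $e^{2\alpha t}$ adds $2\alpha I$ to every generator on its right. By the block exponential identity of [2, 3], the coefficients of $z^j$ in $\Psi_{11}(0)$ and $\Psi_{12}(0)$ are therefore $e^{\alpha T}C^e_{1,2j+1}$ and $e^{\alpha T}C^e_{1,2j}$. Since $e^{\alpha T}e^{A^\top T}=(C^e_{22})^\top$, we obtain (4). Its Taylor coefficients are polynomial because $U+WS=I+O(z)$. ∎

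### 3.3 A lower bound for all formulas

We use a *test system* with $\alpha=0$, $T=1$ and $x(0)=0$. Its matrix $A$ is the companion matrix with real eigenvalues $\lambda_i=a_i+\varepsilon\xi_i$. We set $V=bb^\top$ and $Q=cc^\top$, where $b$ and $c$ are the coordinate vectors for which
$$
G(s):=c^\top(sI-A)^{-1}b=1/\chi(s).
$$

**Theorem 2.** *Assume that the $2n$ functions $\pm\lambda_i(\varepsilon)$ are distinct, and that no value occurs more than $d$ times among the $a_i$. Put $F(s)=G(s)^mG(-s)^{m-1}G'(-s)$. Then the test system satisfies*
$$
\partial\kappa_m=-2^mm!\sum_{i=1}^n\psi(\xi_i)\operatorname*{Res}_{s=\lambda_i}F(s)+O(\varepsilon^{1-2md}). \tag{5}
$$

**Proof.** By (4), $\kappa_m$ equals
$$
(-2)^{m-1}m!\,\operatorname{tr}\big(e^{A^\top}C^e_{1,2m+1}\big)
$$
plus a polynomial in the entries of $e^A$ and of the blocks $C^e_{1,2j+1}$ with $j<m$. These blocks belong to the exponential of the leading principal submatrix of $C$ with $2m-1$ block rows. At $\varepsilon=0$, its eigenvalues and those of $A$ have multiplicity at most $(2m-1)d$. By Theorem 8, every term in which $\partial$ acts on one of these factors fits in the error term of (5).

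It remains to let $\partial$ act on the corner block. Put $R=(sI+A^\top)^{-1}$. The corner block of $(sI-C)^{-1}$ is $R\big(Q(sI-A)^{-1}VR\big)^m$, and $b^\top Rc=-G(-s)$. So (A.1) gives
$$
\operatorname{tr}\big(e^{A^\top}\partial C^e_{1,2m+1}\big)=\sum_{\nu\in\{\pm\lambda_i\}}\delta(\nu)\operatorname*{Res}_{s=\nu}\;G(s)^m\big(-G(-s)\big)^{m-1}Y(s),
$$
where
$$
Y(s)=c^\top(sI+A)^{-2}e^{sI+A}b=-G'(-s)-G(-s)+O(1).
$$
Compute each residue on a circle of radius $\rho\varepsilon$, with $\rho>0$ small and fixed. On these circles $G(\pm s)=O(\varepsilon^{-d})$. Replacing $Y(s)$ by $-G'(-s)$ therefore causes an error $O(\varepsilon^{1-2md})$, and turns the integrand into $(-1)^mF(s)$.

Finally, $m\big(F(-s)-F(s)\big)$ is the derivative of $G(s)^mG(-s)^m$, so it has no residues. Hence the residues of $F$ at $\lambda_i$ and $-\lambda_i$ are opposite. Since $\delta(\pm\lambda_i)=\pm\psi(\xi_i)$, equation (5) follows. ∎

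**Theorem 3.** *For all $m,n\ge1$, every exponential formula for $\kappa_m$ that holds at $\alpha=0$ has size at least $2mn+1$.*

**Proof.** In the test system take all $a_i=0$, so that $d=n$. Choose negative numbers $\xi_i$ that are linearly independent over $\mathbb Q$, and choose $\psi$ with $\psi(\xi_i)=1$ for all $i$.

The poles of $F$ in the left half-plane are the $\lambda_i$. Let $g$ be the inverse Laplace transform of $G^m$. Since $F(s)=\frac1mG(s)^m\,(G^m)'(-s)$, Parseval's identity gives
$$
\sum_i\operatorname*{Res}_{s=\lambda_i}F=\frac1{2\pi}\int_{-\infty}^\infty F(iy)\,dy=-\frac1m\int_0^\infty t\,g(t)^2\,dt\ne0.
$$
By homogeneity, this is a nonzero constant times $\varepsilon^{-2mn}$. So (5) shows that $\partial\kappa_m$ has exact order $\varepsilon^{-2mn}$. By Theorem 8, some $M_i$ has an eigenvalue of multiplicity at least $2mn+1$ at $\varepsilon=0$. ∎

For matrices built from $n\times n$ blocks, the optimal number of block rows is thus exactly $2m+1$, in every dimension. This means three for the mean and five for the variance.

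### 3.4 The exact size of standard formulas

Theorems 1 and 3 leave a gap of $n-1$ rows. For standard formulas and large $n$ we close it.

**Theorem 4.** *Assume that $n\ge4m+3$. Every standard formula for $\kappa_m$ that holds at $\alpha=0$ has size at least $(2m+1)n$. In particular, for $n\ge11$ the smallest standard formula for the variance has size exactly $5n$.*

**Proof.** Suppose that the size is less than $(2m+1)n$, and hence less than $\binom n2$. Fix all data except $A$ as in the test system. By Theorem 9, for $\operatorname{tr}A=0$ each matrix of the formula has a characteristic polynomial
$$
p(s)\prod_{i=1}^nq(s,\lambda_i), \tag{6}
$$
where every irreducible factor of $q(s,\lambda)$ depends on $\lambda$.

Take a generic real vector $a$ subject to $a_1+a_2=0$ and $\sum_ia_i=0$. Let $\xi=(1,0,-1,0,\dots,0)$ and let $\psi$ be the identity. Then $d=1$, and the residue of $F$ at $\lambda_3$ is bounded. Near $(s,\varepsilon)=(a_1,0)$ we have
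$$
F(s)=f(s,\varepsilon)\,(s-\lambda_1)^{-m}(s+\lambda_2)^{-m-1},
$$
with $f$ analytic and nonzero. Since $\lambda_1+\lambda_2=\varepsilon$,
$$
\operatorname*{Res}_{s=\lambda_1}F=(-1)^{m-1}\binom{2m-1}mf(a_1,0)\,\varepsilon^{-2m}+O(\varepsilon^{1-2m}).
$$
By Theorems 2 and 8, one matrix of the formula has a splitting eigenvalue of multiplicity at least $2m+1$. Consider (6) for that matrix.

Because $a$ is generic, different root branches of $q(\cdot,\lambda)$ do not meet at $\lambda=a_i$, and $q(\cdot,a_i)$ shares no root with $p$. For $\{i,j\}\ne\{1,2\}$, the coordinates $a_i$ and $a_j$ vary independently, so $q(\cdot,a_i)$ and $q(\cdot,a_j)$ share no root either. The splitting eigenvalue is therefore a common root of $q(\cdot,a_1)$ and $q(\cdot,-a_1)$.

As $a_1$ is generic, $q$ must have irreducible factors $q_1$ and $q_2$, monic in $s$, with $q_1(s,\lambda)=q_2(s,-\lambda)$. Their multiplicities in $q$ satisfy $e_1+e_2\ge2m+1$.

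If $q_1\ne q_2$, then $\deg_sq\ge e_1+e_2$. If $q_1=q_2$, then this factor is even in $\lambda$ and depends on $\lambda$. Its total degree is at least two, and by Theorem 9 so is its degree in $s$. Again $\deg_sq\ge2e_1=e_1+e_2$. In both cases (6) has degree at least $(2m+1)n$, a contradiction. ∎

Some condition on $n$ is needed. The mean is the value $r(T)$ in the linear system
$$
\dot Z=A_\alpha Z+ZA_\alpha^\top+yV,\qquad\dot y=2\alpha y,\qquad\dot r=\operatorname{tr}QZ, \tag{7}
$$
started at $(\Sigma_0,1,0)$. As $Z$ is symmetric, this is a standard formula of size $n(n+1)/2+2$, which is less than $3n$ for $n=2,3$. For $n=2$ it attains the bound of Theorem 3.

## 4 Growth over long horizons

Let $\alpha\le0$ and let $A_\alpha$ be stable. The mean and the variance then grow at most linearly in $T$. The exponential in Theorem 1 grows exponentially, because of its blocks containing $-A^\top$. The next theorem shows that no other small division-free standard formula avoids such growth.

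**Theorem 5.** *Fix $\alpha\le0$, $n\ge7$ and $m\in\{1,2\}$. Consider a division-free standard formula for $\kappa_m$ of size less than $\binom n2$. Then there are data with $A_\alpha$ stable for which some $C_i$ has an eigenvalue with positive real part.*

**Proof.** Suppose not. Take $Q=V=I$ and $x(0)=0$, and let $C$ be the direct sum of the $C_i$. Apply Theorem 9 to each $C_i$ as a function of $A_\alpha$. For $\operatorname{tr}A_\alpha=-n$, the characteristic polynomial of $C$ then has the form (6), where the $\lambda_i$ are now the eigenvalues of $A_\alpha$.

Every $\lambda$ in the strip $-2<\operatorname{Re}\lambda<0$ is an eigenvalue of a real stable matrix with trace $-n$. For such $\lambda$, the roots of $q(\cdot,\lambda)$ lie in the closed left half-plane.

They in fact lie in the open left half-plane. Suppose that $q(s_0,\lambda)=0$ with $\operatorname{Re}s_0=0$. The polynomial $q(s_0,\cdot)$ is nonzero, since $s-s_0$ is not a factor of $q$. So for $s$ slightly to the right of $s_0$, the polynomial $q(s,\cdot)$ still has a root in the strip. This is a contradiction.

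Choose $\omega>0$ such that $q(s_0,\pm i\omega)\ne0$ for every root $s_0$ of $p$, and take
$$
A_\alpha=\begin{bmatrix}-\varepsilon&\omega\\-\omega&-\varepsilon\end{bmatrix}\oplus\Big(-\frac{n-2\varepsilon}{n-2}\Big)I_{n-2}.
$$
For small $\varepsilon\ge0$, including $\varepsilon=0$, the roots of $p$ on the imaginary axis are not roots of any $q(\cdot,\lambda_i)$. Their spectral projectors therefore stay bounded as $\varepsilon\downarrow0$. Let $\Pi$ be their sum.

For $\varepsilon>0$, all other eigenvalues of $C$ have negative real part. Since $\Phi$ is polynomial, as $T\to\infty$ we get
$$
\kappa_m=\Phi(\theta,e^{CT}\Pi)+o(1)=\sum_{j,k}\beta_{jk}(\varepsilon)\,T^je^{i\omega_kT}+o(1). \tag{8}
$$
The sum is finite, the distinct real frequencies $\omega_k$ do not depend on $\varepsilon$, and every $\beta_{jk}(\varepsilon)$ stays bounded as $\varepsilon\downarrow0$.

Let $L(\varepsilon)$ be the limit as $T\to\infty$ of $\kappa_m$ if $\alpha<0$, and of $\kappa_m/T$ if $\alpha=0$. Expansions of the form (8) are unique, so $L(\varepsilon)$ is one of the coefficients in (8), or zero. It is therefore bounded.

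On the other hand, put $X=-(A_\alpha+A_\alpha^\top)^{-1}$. Since $A_\alpha$ is normal, Theorems 2, 3, 5 and 6 of [1] give
$$
L=\begin{cases}\operatorname{tr}X&m=1,\ \alpha=0,\\ \operatorname{tr}X/(2|\alpha|)&m=1,\ \alpha<0,\\ 4\operatorname{tr}X^3&m=2,\ \alpha=0,\\ \operatorname{tr}\big((X^{-1}+2|\alpha|I)^{-1}X^2\big)/|\alpha|&m=2,\ \alpha<0.\end{cases}
$$
The matrix $X\succ0$ has the eigenvalue $1/(2\varepsilon)$. Thus $L(\varepsilon)\to\infty$ in each case, a contradiction. ∎

For the mean, (7) has no exponential growth, so the size threshold in Theorem 5 is sharp to leading order.

We now give up affine dependence on $A$. The idea, for $\alpha=0$, is to replace the mirrored eigenvalues $-\lambda_i$ by the roots of
$$
E(s)=\tfrac12\big(\det(sI-A)+\det(sI+A)\big). \tag{9}
$$
Whenever $\lambda_i+\lambda_j=0$, both eigenvalues are roots of $E$. Yet for stable $A$, all roots of $E$ lie on the imaginary axis.

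**Theorem 6.** *For each fixed $\alpha\le0$, the mean and the variance have division-free formulas, valid for all $A$, with the following property. Whenever $A_\alpha$ is stable, no $C_i$ has an eigenvalue with positive real part. For $\alpha=0$ one matrix of order $7n$ suffices, namely the companion matrix of $\chi^2E^5$. For $\alpha<0$ three matrices suffice, of orders $12n$, $9n$ and $1$.*

**Proof.** We use the spaces $\mathcal U(D)$ and the polynomials $E_{D,h}$ of Appendix C. Put $h=-\alpha$ and $D=\chi E_{\chi,h}$. The entries of $e^{At}$ lie in $\mathcal U(\chi)$. By Theorems 10 and 11, each entry of
$$
\Sigma(t,t')=\mathbb E[x(t)x(t')^\top]=e^{At}\Sigma_0e^{A^\top t'}+\int_0^{\min(t,t')}e^{A(t-r)}Ve^{A^\top(t'-r)}dr
$$
has the form of the right side of (C.2), with all functions in $\mathcal U(D)$. Insert this into $\kappa_1=\int_0^Te^{-2ht}\operatorname{tr}(\Sigma(t,t)Q)\,dt$ and into the identity [1, proof of Theorem 4]
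$$
\kappa_2=2\int_0^T\!\!\int_0^Te^{-2h(t+t')}\operatorname{tr}\big(\Sigma(t',t)Q\Sigma(t,t')Q\big)dt'dt-2\Big(\int_0^Te^{-2ht}\mu_0^\top e^{A^\top t}Qe^{At}\mu_0\,dt\Big)^2.
$$
Both become polynomials in the data, in $\int_0^Te^{-2ht}dt$, and in integrals of three types. Write $u_\beta(t)=e^{-\beta t}u(t)$, write $*$ for convolution, and put $\langle u,v\rangle=\int_0^Tuv\,dt$. With $u,v,f\in\mathcal U(D)$, the three types are
$$
\begin{aligned}
\int_0^Te^{-2ht}u(t)v(t)\,dt&=\langle u_h,v_h\rangle,\\
\int_0^T\!\!\int_0^te^{-2h(t+t')}u(t-t')v(t')f(t)\,dt'dt&=\langle u_h*v_{3h},f_h\rangle,\\
\int_0^T\!\!\int_0^te^{-2h(t+t')}u(t-t')v(t-t')\,dt'dt&=\begin{cases}T\langle u,v\rangle-\langle tu,v\rangle&h=0,\\[2pt] \dfrac{\langle u_h,v_h\rangle-e^{-4hT}\langle u_{-h},v_{-h}\rangle}{4h}&h>0.\end{cases}
\end{aligned}
$$

*The case $h=0$.* Here $D=\chi E$, with $E$ from (9). Each inner product pairs some $u\in\mathcal U(D^2)$ with some $v\in\mathcal U(D)$. Put $\bar\chi(s)=\det(sI+A)$. Then $\hat u(s)\hat v(-s)=B/(\chi^2\bar\chi E^3)$ for a polynomial $B$ of degree less than $6n$. Since $4E^2=\chi^2+\bar\chi(2\chi+\bar\chi)$,
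$$
\hat u(s)\hat v(-s)=\frac{B\,(2\chi+\bar\chi)}{4\chi^2E^5}+\frac{B}{4\bar\chi E^5}.
$$
This is a decomposition (C.1) within $\mathcal U(\chi^2E^5)$. By (C.3), $\langle u,v\rangle$ is a polynomial in the data and in the entries of the exponential of the stated companion matrix.

*The case $h>0$.* Now $\deg D=3n$. Put $D_1(s)=D(s+h)D(s+3h)$ and $D_2(s)=D(s-h)$. Every inner product except $\langle u_{-h},v_{-h}\rangle$ pairs two elements of $\mathcal U(D_1)$. By Theorem 11 and (C.3), these inner products are obtained from the companion matrix of $D_1E_{D_1,0}$, which has order $12n$.

For the remaining inner product, the same results give
$$
e^{-4hT}\langle u_{-h},v_{-h}\rangle=e^{-4hT}f_+(0)+\sum_k\big(e^{-2hT}p_k(T)\big)\big(e^{-2hT}q_k(T)\big),
$$
with $f_+,p_k,q_k\in\mathcal U(D_2E_{D_2,2h})$. This needs the companion matrix of $(D_2E_{D_2,2h})(s+2h)$, of order $9n$, and the scalar $e^{-2hT}$. That scalar also gives $\int_0^Te^{-2ht}dt$.

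If $A_\alpha$ is stable, the roots of $\chi$ have real part less than $h$. By Theorem 11, the roots of $D$, $D_1$ and $D_2$ then have real part at most $h$, $0$ and $2h$, respectively. Applying Theorem 11 once more shows that every matrix used has its spectrum in the closed left half-plane. ∎

For a fixed system with $A_\alpha$ stable, the exponentials in Theorem 6 grow at most polynomially in $T$. So do the derivatives of $\Phi$ at these exponentials. Errors in the exponentials are therefore amplified, to first order, by at most a polynomial in $T$.

## 5 Examples

Take $n=1$, $A=\varepsilon$, $Q=V=T=1$, $\alpha=0$ and $x(0)=0$. Direct integration gives
$$
\mathbb V[J_T]=\frac{e^{4\varepsilon}+(4-8\varepsilon)e^{2\varepsilon}-4\varepsilon-5}{8\varepsilon^4},
$$
which tends to $1/3$. With $\psi$ the identity,
$$
\partial\,\mathbb V[J_T]=\frac{4e^{4\varepsilon}+(8-16\varepsilon)e^{2\varepsilon}}{8\varepsilon^4}\sim\frac3{2\varepsilon^4},
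$$
in agreement with (5). For a $4\times4$ exponential, Theorem 8 allows at most order $\varepsilon^{-3}$. This is why a fifth row is needed.

Next take $\alpha=0$ and a two-state system with eigenvalues $-1$ and $-100$. The matrix of [1] has the eigenvalue $100$. At $T=8$ its exponential has norm at least $e^{800}$, which exceeds the range of double precision. In Theorem 6 we have $E(s)=s^2+100$. The eigenvalues are now $-1$, $-100$ and $\pm10i$, and the exponential is $O(T^4)$.

## 6 Conclusions

The five blocks in the variance formula of [1] cannot be reduced in any exponential formula that covers the undiscounted cost. The same holds for $2m+1$ blocks and the $m$-th cumulant. Among standard formulas, not even one row can be saved once $n\ge4m+3$. For the mean and the variance with $n\ge7$, division-free standard formulas of size below $\binom n2$ must also contain a growing exponential. Non-affine formulas avoid this at linear size.

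These results concern closed formulas. They do not cover algorithms that branch on the data, or that use a number of steps depending on $T$, such as repeated doubling. For nonstandard formulas we have not determined the optimal size between $2mn+1$ and $(2m+1)n$. The sizes in Theorem 6 are not claimed to be optimal. That theorem controls the dependence on $T$ only, and its companion matrices may be poorly conditioned for large $n$.

## Appendix A. Perturbing the exponentials

Let $\mathbb K$ be the field of germs of algebraic functions as $\varepsilon\downarrow0$. Let $\mathcal E$ be the ring of finite sums $\sum_ka_ke^{\nu_k}$, with $a_k,\nu_k\in\mathbb K$ and $\nu_k$ bounded. The independence argument in the next proof is classical.

**Theorem 7.** *Equation (3) defines a derivation of $\mathcal E$ that vanishes on $\mathbb K$.*

**Proof.** The map $\delta$ is additive and vanishes on constants. It therefore suffices to show that exponentials whose exponents are distinct modulo constants are linearly independent over $\mathbb K$.

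Take a shortest nontrivial relation and divide by its first term. This gives $1+\sum_{k\ge2}a_ke^{\nu_k}=0$, with each $\nu_k$ nonconstant. Differentiating in $\varepsilon$ gives a shorter relation, which must be trivial. Hence $da_2/a_2=-d\nu_2$.

Pass to a compact Riemann surface on which $a_2$ and $\nu_2$ are meromorphic. There the left side has only simple poles. But $\nu_2$ has a pole, and at that point $d\nu_2$ has a pole of order at least two. This is a contradiction. ∎

If $M$ has bounded entries in $\mathbb K$, its Jordan decomposition over $\mathbb K$ shows that $e^M$ has entries in $\mathcal E$, and that
$$
\partial e^M=\sum_\nu\delta(\nu)\operatorname*{Res}_{s=\nu}\,e^s(sI-M)^{-1}. \tag{A.1}
$$
The sum runs over the distinct eigenvalue branches.

**Theorem 8.** *(a) Let $M(\varepsilon)$ be rational and regular at $0$, and let $k\ge1$. If every splitting eigenvalue of $M(0)$ has algebraic multiplicity at most $k$, then $\partial e^M=O(\varepsilon^{1-k})$.*

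*(b) Suppose that an exponential formula holds along a polynomial curve of data for small $\varepsilon\ge0$, and that $\partial\kappa_m$ has exact order $\varepsilon^{-r}$ for an integer $r\ge1$. Then some $M_i$ has a splitting eigenvalue of multiplicity at least $r+1$ at $\varepsilon=0$.*

**Proof.** (a) An eigenvalue that does not split contributes $O(1)$ to (A.1), since its residue can be computed on a fixed circle.

Group the remaining branches, putting $\nu$ and $\nu'$ together when $\nu-\nu'=o(\varepsilon)$. Then $\delta$ is constant on each group. For some $\rho>0$, different groups are at distance at least $3\rho\varepsilon$. Enclose a group by the circle of radius $\rho\varepsilon$ about one of its members. On this circle the adjugate of $sI-M$ is bounded, and $|\det(sI-M)|$ is at least a constant times $\varepsilon^k$. The circle has length $O(\varepsilon)$, so the group contributes $O(\varepsilon^{1-k})$.

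(b) By Theorem 1, $\kappa_m\in\mathcal E$. Write $\Phi=\Phi_1/\Phi_2$ and apply $\partial$ to $\kappa_m\Phi_2=\Phi_1$. Since $\partial$ vanishes on the data, $\Phi_2\,\partial\kappa_m$ is a combination of the entries of the $\partial e^{M_i}$ with bounded coefficients. As $\Phi_2\ne0$ at $\varepsilon=0$,
$$
\partial\kappa_m=O\big(\max_i\|\partial e^{M_i}\|\big).
$$
If the conclusion failed, part (a) with $k=r$ would give $\partial\kappa_m=O(\varepsilon^{1-r})$, a contradiction. ∎

## Appendix B. The spectrum of a small standard matrix

**Theorem 9.** *Let $n\ge7$ and $N<\binom n2$. Let $C(A)$ be an $N\times N$ matrix, affine in $A$, whose characteristic polynomial depends only on the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$. For each $\tau$ there are polynomials $p(s)$ and $q(s,\lambda)$, monic in $s$, such that*
$$
\det(sI-C(A))=p(s)\prod_{i=1}^nq(s,\lambda_i)\qquad\text{whenever }\operatorname{tr}A=\tau.
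$$
*Every irreducible factor of $q$ depends on $\lambda$, and its total degree equals its degree in $s$.*

**Proof.** Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $P=\det(sI-C(\Lambda))$. This polynomial is symmetric in the $\lambda_i$. By polynomial identity, it gives the characteristic polynomial of $C(A)$ for all complex $A$. Both its total degree and its degree in $s$ equal $N$, so these two degrees also agree for each of its factors.

Near a generic $\Lambda$, let $g(\lambda_1,\dots,\lambda_n)$ be an analytic root of $P$, with partial derivatives $g_i$ and $g_{ij}$. Partition the indices by putting $i$ and $j$ together when $g_i\equiv g_j$.

*The partition has a block with at least two elements.* Let $v$ be an eigenvector of $C(\Lambda)$ for $g$. The matrices $H$ with $C(\Lambda+H)v=C(\Lambda)v$ form a subspace of codimension at most $N$. For small $H$ in this subspace, the eigenvalue $g$ does not change. Now
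$$
\lambda_i(\Lambda+H)=\lambda_i+H_{ii}+\sum_{j\ne i}\frac{H_{ij}H_{ji}}{\lambda_i-\lambda_j}+O(\|H\|^3).
$$
Hence the quadratic form
$$
\sum_{i<j}\frac{g_i-g_j}{\lambda_i-\lambda_j}H_{ij}H_{ji}+\frac12\sum_{i,j}g_{ij}H_{ii}H_{jj}
$$
vanishes on the subspace, so its rank is at most $2N$. Each pair with $g_i\not\equiv g_j$ adds two to the rank. Since $N<\binom n2$, some pair has $g_i\equiv g_j$.

*The partition has a block with at least $n-1$ elements.* Analytic continuation preserves the partition, so it depends only on the irreducible factor of $P$ that has $g$ as a root. Permutations of the indices permute these factors. The partition therefore has at most $N$ images under permutations.

Suppose it has exactly $t\ge1$ blocks of some size $k\ge2$. If $tk\le n-2$, their union already has at least $\binom n2$ images. So $tk\ge n-1$. If $t\ge2$, the number of images is at least

- $n(n-2)$ when $tk=n-1$;
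- $(n-1)(n-k-1)$ when $tk=n$ and $t\ge3$;
- $\frac12\binom n{n/2}$ when $tk=n$ and $t=2$.

For $n\ge7$, each of these is at least $\binom n2$. Hence $t=1$ and $k\ge n-1$.

*The factorization.* It follows that each irreducible factor of $P$ is a polynomial in $s$, in $\sum_j\lambda_j$, and in at most one $\lambda_i$. By symmetry, every index $i$ receives the same collection of factors. Set $\sum_j\lambda_j=\tau$, and move all factors that then depend only on $s$ into $p$. This gives the stated form. ∎

## Appendix C. Integrals of products without division

In this appendix all polynomials in $s$ have coefficients that are real polynomials in the data, with $\alpha$ fixed. For monic $D$, let $\mathcal U(D)$ be the set of functions $u$ on $[0,\infty)$ whose Laplace transform is $\hat u=B/D$ with $\deg B<\deg D$. For such $u$, the value $u(0)$ is a polynomial in the data. The value $u(T)$ is a combination, with polynomial coefficients, of the entries of $e^{C_DT}$, where $C_D$ is the companion matrix of $D$.

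**Theorem 10.** *Suppose that $u,v,f_+,f_-\in\mathcal U(D)$ satisfy*
$$
\hat u(s)\hat v(-s)=\hat f_+(s)+\hat f_-(-s). \tag{C.1}
$$
*Then there are finitely many $p_k,q_k\in\mathcal U(D)$ such that*
$$
\int_0^{\min(t,t')}u(t-r)v(t'-r)\,dr=\sum_kp_k(t)q_k(t')+\begin{cases}f_+(t-t')&t\ge t',\\f_-(t'-t)&t\le t'.\end{cases} \tag{C.2}
$$
*In particular,*
$$
\langle u,v\rangle=f_+(0)+\sum_kp_k(T)q_k(T). \tag{C.3}
$$

**Proof.** Subtract the last term of (C.2) from its left side. The Laplace transform of the difference, in both variables, is
$$
\frac{\hat u(s)\hat v(s')-\hat f_+(s)-\hat f_-(s')}{s+s'}=\frac{Z(s,s')}{(s+s')D(s)D(s')},
$$
where $Z$ is a polynomial of degree at most $\deg D$ in each variable. By (C.1), $Z(s,-s)=0$. So $s+s'$ divides $Z$. The quotient has polynomial coefficients and degree less than $\deg D$ in each variable. Inverting the transform monomial by monomial gives (C.2), with $t=t'$ covered by continuity. Setting $t=t'=T$ gives (C.3). ∎

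For $h\ge0$, put $D^\sharp(s)=D(s)$ if $h=0$, and $D^\sharp(s)=D(s)D(s+2h)$ if $h>0$. Define the monic polynomial
$$
E_{D,h}(s)=\tfrac12\big(D^\sharp(s)+(-1)^{\deg D^\sharp}D^\sharp(-s)\big).
$$
It is either even or odd.

**Theorem 11.** *Any $u,v\in\mathcal U(D)$ satisfy (C.1) for some $f_\pm\in\mathcal U(DE_{D,h})$. If all roots of $D$ have real part at most $h$, then all roots of $E_{D,h}$ lie in the strip $|\operatorname{Re}s|\le h$.*

**Proof.** Multiply $\hat u(s)\hat v(-s)$ by
$$
1=\frac{\pm D^\sharp(-s)}{2E_{D,h}(s)}+\frac{D^\sharp(s)}{2E_{D,h}(s)},
$$
with the sign $(-1)^{\deg D^\sharp}$. In the first product the denominator $D(-s)$ cancels, and in the second $D(s)$ cancels. Both products are strictly proper, which gives (C.1).

For the second claim, suppose first that every root of $D$ has real part exactly $h$. Then the roots of $D^\sharp$ are symmetric under $s\mapsto-s$, so $E_{D,h}=D^\sharp$ and the claim holds.

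Otherwise, by symmetry it suffices to show that $|D^\sharp(s)|>|D^\sharp(-\bar s)|$ whenever $y=\operatorname{Re}s>h$. Indeed, $|D^\sharp(-\bar s)|=|D^\sharp(-s)|$ because the coefficients are real. For $h=0$ the inequality follows factor by factor.

For $h>0$, let $\lambda$ be a root of $D$. Put $a=\operatorname{Re}\lambda$ and $\eta=\operatorname{Im}(s-\lambda)$. The corresponding factor $k(s)=(s-\lambda)(s-\lambda+2h)$ of $D^\sharp$ satisfies
$$
|k(s)|^2-|k(-\bar s)|^2=8y(h-a)\big(y^2-h^2+\eta^2+(h-a)^2\big).
$$
This is nonnegative for every root, and positive for at least one. Since $k(s)\ne0$, multiplying over the roots gives the strict inequality. ∎
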